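# Deconvexification Over Time for the Discounted-Cost Scheduling Model: A Short Proof by a Change of Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Eaves and Rothblum showed that a linear program solves their continuous-time manufacturing and operator scheduling model, in which there are finitely many operator-assignments, costs are linear and exponentially discounted, and inventory constraints are imposed only at the ends of periods. Their optimal policy is built on a nest of intervals, each carrying the same share of a period's length as of its discounted length. We observe that these intervals are the images of concentric intervals under one visibly increasing function. This gives a short, self-contained proof of their theorem, for their policy, with no differentiation, auxiliary inequalities or intermediate value argument.

## 1. *Introduction*

In Eaves and Rothblum [1988, 1989], average-cost scheduling problems were solved by allowing fractional operator-assignments, solving a linear program, and realizing the fractions as shares of time. Eaves and Rothblum [1990], henceforth ER, carried this method over to discounted costs. The purpose of the present paper is to give a simpler proof of their main result, Theorem 4.4 of ER. As there, the result concerns the model with periodic inventory constraints and without setups or inventory costs.

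Discounting creates one real difficulty. An assignment with weight $\lambda$ in the linear program is to receive the fraction $\lambda$ of each period, both in ordinary time and in discounted time. ER arrange this with a family of intervals given by a logarithmic formula, and their policy makes sense only if the intervals are nested. They prove nestedness in an appendix, by differentiating each endpoint and determining the signs of the derivatives from two exponential inequalities.

We show that the two endpoints are the values at $-\ell$ and $\ell$ of a single function $h$, where $\ell$ is the length of the interval. Up to constants, $h$ is the logarithm of an average of exponentials that increase with its argument. So $h$ is increasing, and the intervals are nested because the intervals $(-\ell,\ell]$ are. The rest of the proof shows that the integrals in the model cannot distinguish the resulting policy from a constant one.

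Division in prescribed shares under several measures has a long history. The theorems of Lyapunov [1940] and of Dvoretzky, Wald and Wolfowitz [1951] supply measurable pieces, which need not yield a piecewise continuous policy. Pieces made of finitely many intervals come from the moving knives of Austin [1982] and the theorem of Stromquist and Woodall [1985]. Hanke and Pires [2023, Theorem 3.1] give a short proof for two measures, and Alon and Graur [2020, Section 6] treat two measures with many equal shares. Related representations for Chebyshev systems, such as $\{1,e^{-\rho\tau}\}$, appear in Cerf and Mariconda [1997]. One can obtain *some* optimal policy along these lines, using an existence argument and an induction on the number of assignments. Identifying it with the policy of ER takes a further argument. The proof below needs none of these steps and relies on none of these results.

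The model, the policy, and the averaging argument of Section 3 are due to ER. The integral defining $h$ is a classical form of the logarithmic mean, see Neuman [1994]. Pairing its values at $\ell$ and $-\ell$ amounts to the Goldbach–Euler parametrization of $X^Y=Y^X$, see Knoebel [1981]. What is offered here is the use of this representation in place of ER's analysis.

Section 2 states the dynamic program RDP. Section 3 states the auxiliary programs RRDP and LP and obtains a lower bound. Section 4 constructs the policy and proves the theorem. Section 5 compares the two proofs and treats periods of unequal length.

## 2. *Dynamic Programming Formulation*

Let $R_+$ and $Z_+$ denote the nonnegative reals and integers. Vector inequalities hold coordinatewise.

**Data.**

We are given an interest rate $\rho>0$, a period length $\Delta>0$, cost vectors $a\in R^{1\times k}$ and $b\in R^{1\times n}$, and matrices $C\in R^{n\times k}$ and $D\in R^{m\times n}$. We are also given a nonempty finite set $E\subset R^k$ of operator-assignments, with $Cx\ge0$ for each $x\in E$. ⊗

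ER print $Dx$ for $Cx$ in this hypothesis and in their (4.2). The dimensions and constraint (DP2) below show that $Cx$ is meant.

**Policy.**

A *policy* is a function $\pi=(x(\cdot),y(\cdot)):R_+\to R^k\times R^n$ that is continuous on each interval $(t(s),t(s+1)]$ of some sequence $0=t(0)<t(1)<\cdots$ tending to $\infty$. It is *$\Delta$-stationary* if $\pi(t+\Delta)=\pi(t)$ for all $t\in R_+$. ⊗

**Definition of RDP:**

Minimize
$$V_\pi\equiv\int_0^\infty e^{-\rho\tau}[ax(\tau)+by(\tau)]\,d\tau$$
over the policies satisfying

$$x(t)\in E\quad\text{for all }t\in R_+,\tag{DP1}$$
$$0\le y(t)\le Cx(t)\quad\text{for all }t\in R_+,\tag{DP2}$$
$$\int_0^{s\Delta}Dy(\tau)\,d\tau\ge0\quad\text{for all }s\in Z_+,\tag{DP3A}$$
$$\int_0^{s\Delta}e^{-\rho\tau}Dy(\tau)\,d\tau\ge0\quad\text{for all }s\in Z_+.\tag{DP3B}$$

These are the *policies for RDP*, and $V_{RDP}$ is the infimum of their values. ⊗

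Here $x(t)$ is the assignment in force at time $t$, $y(t)$ lists the activity rates, and $Dy(t)$ is the rate of change of inventory. Since $E$ is finite, (DP1) and (DP2) make a policy bounded, so all of its discounted integrals converge.

**Buy-Sell Example for RDP:**

ER's trader either buys at price 1 or sells at price 2, at a rate of at most one. The data are $E=\{(1,0)^T,(0,1)^T\}$, $C$ the identity, $D=(1,-1)$, $a=(0,0)$, $b=(1,-2)$, $\rho=0.2$ and $\Delta=1$. ⊗

## 3. *Auxiliary Programs*

**Definition of RRDP:**

Minimize $V_\pi$ over the policies satisfying (DP1), (DP2) and
$$\int_0^\infty e^{-\rho\tau}Dy(\tau)\,d\tau\ge0.\tag{DP3C}$$
These are the *policies for RRDP*, and $V_{RRDP}$ is the infimum of their values. ⊗

**Definition of LP:**

Minimize $V_{xy}\equiv\rho^{-1}(ax+by)$ over the pairs $(x,y)\in R^k\times R^n$ satisfying
$$x\in\operatorname{conv}(E),\qquad 0\le y\le Cx,\qquad Dy\ge0.$$
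The feasible set is compact and contains $(x,0)$ for each $x\in E$. Hence the minimum, denoted $V_{LP}$, is attained. ⊗

**Lemma 3.1.**

Every policy for RDP is a policy for RRDP, and every policy $\pi$ for RRDP has $V_\pi\ge V_{LP}$.

**Proof.**

Letting $s\to\infty$ in (DP3B) gives (DP3C). Given a policy $\pi$ for RRDP, let $(x,y)\equiv\int_0^\infty\rho e^{-\rho\tau}\pi(\tau)\,d\tau$. Since $\rho e^{-\rho\tau}$ is a probability density, $x$ is a convex combination of the points of $E$. By linearity, (DP2) gives $0\le y\le Cx$, (DP3C) gives $Dy\ge0$, and $V_\pi=V_{xy}$. Thus $(x,y)$ is feasible for LP and $V_\pi\ge V_{LP}$. ⊗

**Buy-Sell Example for LP:**

Feasible solutions have $y_1\ge y_2$ and $y_1+y_2\le1$, so
$$y_1-2y_2=1.5(y_1-y_2)-0.5(y_1+y_2)\ge-0.5.$$
Equality holds at $x=y=(\tfrac12,\tfrac12)^T$, and $V_{LP}=-2.5$. ⊗

## 4. *Solving the Dynamic Programs*

For real $z$ define
$$M(z)\equiv\int_0^1e^{\rho zu}\,du\qquad\text{and}\qquad h(z)\equiv\rho^{-1}\ln\frac{M(z)}{M(-\Delta)}.$$
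Note that $M(-\Delta)=\Delta^{-1}\int_0^\Delta e^{-\rho\tau}d\tau$. The function $h$ is our change of time.

**Lemma 4.1.**

The function $h$ is strictly increasing, $h(-\Delta)=0$ and $h(\Delta)=\Delta$. For every $\ell\ge0$,
$$h(\ell)-h(-\ell)=\ell\qquad\text{and}\qquad\int_{h(-\ell)}^{h(\ell)}e^{-\rho\tau}\,d\tau=\frac{\ell}{\Delta}\int_0^\Delta e^{-\rho\tau}\,d\tau.\tag{4.1}$$

**Proof.**

For each $u>0$ the integrand of $M$ increases strictly with $z$, hence so does $h$. Replacing $u$ by $1-u$ gives $M(\ell)=e^{\rho\ell}M(-\ell)$, which is the first equation of (4.1). As $h(-\Delta)=0$ by definition, $h(\Delta)=\Delta$ follows. Finally, the substitution $\tau=h(-\ell)+u\ell$ turns the left side of the second equation into $\ell e^{-\rho h(-\ell)}M(-\ell)$, and this equals $\ell M(-\Delta)$ by the definition of $h$. ⊗

We next recall the construction of ER.

**Policy Construction.**

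Given a feasible solution $(x,y)$ of LP, choose any representation
$$(x,y)=\sum_{i=1}^q\lambda_i(x^i,y^i),\qquad\lambda_i>0,\quad\sum_{i=1}^q\lambda_i=1,\quad x^i\in E,\quad0\le y^i\le Cx^i.\tag{4.2}$$
One always exists. Indeed, $x\in\operatorname{conv}(E)$ provides the $\lambda_i$ and $x^i$. Since $0\le y\le Cx$, we have $y=UCx$ for a diagonal matrix $U$ with entries in $[0,1]$, and we may take $y^i=UCx^i$.

Let $\Lambda_0=0$ and $I_0=\emptyset$. For $i=1,\dots,q$ let $\Lambda_i=\lambda_1+\dots+\lambda_i$ and
$$I_i\equiv(t_i,\;t_i+\Lambda_i\Delta],\qquad t_i\equiv\rho^{-1}\ln\frac{1-e^{-\rho\Lambda_i\Delta}}{\Lambda_i(1-e^{-\rho\Delta})}.$$
Set $\pi(t)=(x^i,y^i)$ for $t\in I_i\setminus I_{i-1}$, and extend $\pi$ to $R_+$ with period $\Delta$. ⊗

**Lemma 4.2.**

The construction defines a $\Delta$-stationary policy $\pi$ satisfying (DP1) and (DP2). For each of the weights $w(\tau)=1$ and $w(\tau)=e^{-\rho\tau}$,
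$$\int_0^{s\Delta}w(\tau)\pi(\tau)\,d\tau=\Big[\int_0^{s\Delta}w(\tau)\,d\tau\Big](x,y)\quad\text{for all }s\in Z_+.\tag{4.3}$$

**Proof.**

Since $M(-\ell)=(1-e^{-\rho\ell})/(\rho\ell)$ for $\ell>0$, we have $t_i=h(-\Lambda_i\Delta)$. So, by (4.1),
$$I_i=\big(h(-\Lambda_i\Delta),\;h(\Lambda_i\Delta)\big].$$
As $h$ is increasing, $I_0\subset I_1\subset\dots\subset I_q=(0,\Delta]$. The sets $I_i\setminus I_{i-1}$ therefore partition $(0,\Delta]$, and each consists of one or two intervals open on the left and closed on the right. Thus $\pi$ is a well defined $\Delta$-stationary policy, and (DP1) and (DP2) follow from (4.2).

For either weight, (4.1) says that $\int_{I_i}w=\Lambda_i\int_0^\Delta w$. Subtracting consecutive equations gives $\int_{I_i\setminus I_{i-1}}w=\lambda_i\int_0^\Delta w$, whence
$$\int_0^\Delta w\,\pi=\Big[\int_0^\Delta w\Big]\sum_{i=1}^q\lambda_i(x^i,y^i)=\Big[\int_0^\Delta w\Big](x,y).$$
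A shift by a whole number of periods leaves $\pi$ unchanged and multiplies $w$ by a constant. So the same equation holds over every period, and adding the first $s$ of these equations gives (4.3). ⊗

We now obtain Theorem 4.4 of ER.

**Theorem 4.3.**

Let the data be as in Section 2, and let $(x,y)$ be feasible for LP. For every representation (4.2), the constructed $\pi$ is a $\Delta$-stationary policy for both RDP and RRDP, and $V_\pi=V_{xy}$. If $(x,y)$ is optimal for LP, then $\pi$ is optimal for both RDP and RRDP.

**Proof.**

By (4.3), each integral in (DP3A) and (DP3B) is a nonnegative multiple of $Dy\ge0$. With Lemma 4.2, this makes $\pi$ a $\Delta$-stationary policy for RDP, and hence for RRDP by Lemma 3.1. Letting $s\to\infty$ in (4.3) with the discounted weight gives
$$\int_0^\infty e^{-\rho\tau}\pi(\tau)\,d\tau=\rho^{-1}(x,y),$$
so $V_\pi=V_{xy}$. If $V_{xy}=V_{LP}$, then by Lemma 3.1 no policy for either program has a smaller value. ⊗

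Since LP has an optimal solution and does not involve $\Delta$, Corollaries 4.5–4.7 of ER follow as well.

**Corollary 4.4.**

RDP and RRDP have a common $\Delta$-stationary optimal policy, constructed from any optimal solution of LP. Moreover, $V_{RDP}=V_{RRDP}=V_{LP}$, and this value does not depend on $\Delta$. ⊗

**Buy-Sell Example, the Solution:**

Take $\lambda_1=\lambda_2=\tfrac12$, $x^1=y^1=(1,0)^T$ and $x^2=y^2=(0,1)^T$. Then
$$h(-\tfrac12)=5\ln\frac{2}{1+e^{-0.1}}=0.2437\ldots,\qquad h(\tfrac12)=0.7437\ldots$$
In each period the trader buys between these two times and sells otherwise. The value of this policy is $-2.5$. ⊗

## 5. *Remarks and Extensions*

The proof in ER is shortened in three places.

1. Lemma 4.1 replaces their Appendix A, with its two exponential inequalities, two derivative computations and use of L'Hôpital's rule. Their function $T$ satisfies
$$\Delta T(\rho\Delta,\Lambda)=h(-\Lambda\Delta)\quad\text{and}\quad\Delta[T(\rho\Delta,\Lambda)+\Lambda]=h(\Lambda\Delta)\quad\text{for }0\le\Lambda\le1.$$
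So their two monotonicity statements are the monotonicity of $h$ on the two sides of zero, and $\Lambda=0$ needs no separate treatment. This is the main simplification.

2. The standard device of proportional scaling, $y^i=UCx^i$, replaces the recursive allocation in their Lemma 4.1, for whose proof they refer to an earlier paper. Their choice of the $y^i$ remains covered, because Theorem 4.3 allows every representation (4.2).

3. The single identity (4.3) takes the place of the nine assertions of their Lemma 4.3 in the proof of the theorem.

The argument also gives ER's extension to periods of unequal length. Suppose (DP3A) and (DP3B) are imposed at times $0=t(0)<t(1)<\cdots$ tending to $\infty$, instead of at the multiples of $\Delta$. On each $(t(s),t(s+1)]$ use a translate of the construction with $\Delta=t(s+1)-t(s)$, and let $\pi(0)=(x^1,y^1)$. Any translation multiplies $w$ by a constant, so (4.3) holds with $t(s)$ in place of $s\Delta$. The proofs of Lemma 3.1 and Theorem 4.3 then apply unchanged, apart from stationarity, and the optimal value is again $V_{LP}$.

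We make no claim about the unrelaxed program DP of ER, in which inventories must be nonnegative at every instant.
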